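# A Multiscale Approach to Local Updating and Gradient Compression for Time-Optimal Nonsmooth Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Federated learning over slow uplinks is usually tuned through two numbers per device: how many gradients it computes before an upload, and how strongly it compresses that upload. For convex Lipschitz losses and stateless devices, we prove that on slow links every such pair loses the whole benefit of having $N$ devices. A dyadic ladder of pairs, used simultaneously, keeps it. Our method, FedLadder, reaches accuracy $\epsilon$ on arbitrarily heterogeneous data with the optimal number of stochastic gradients and $\tilde O(d+d/(\sqrt N\epsilon))$ uplink bits per device, plus a dimension-free term. Earlier methods with linear speedup need order $d/\epsilon^2$ bits or a higher power of $d$. Bandwidth therefore drops out of the leading term of the training time, with no smoothness assumption. For devices of unequal speed we determine that term, in high dimension, up to a factor logarithmic in the spread of the speeds. The proof treats compression noise as a heat bath and bounds the energy it injects by the entropy it creates.

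## 1 Introduction

In federated learning (FL), devices with different processors and slow uplinks train one model through a server. A device can save upload time by computing more gradients between uploads, or by sending fewer bits in each. Song et al. [1] argued that the two choices interact. Their method, FedLuck, gives each device a local updating frequency $k_i$ and a compression rate $\delta_i$ by minimizing a term of a convergence bound. They did not determine how fast training can be, or whether one pair per device is the right design.

Both mechanisms have been studied widely.

- Unbiased quantization [2] multiplies the noise term of SGD, so it trades bits for samples.
- Error feedback [3] avoids this for smooth losses. Iosub and Levy [4] recently did so with a double momentum, again under smoothness.
- For nonsmooth convex losses, the best rate for contractive compressors is $1/\sqrt{\delta T}$ after $T$ rounds [5]. It matches a lower bound for worst-case compressors [6] and costs order $d/\epsilon^2$ bits for every $\delta$.
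- Communication sliding [7,8] uses local steps to get by with $O(1/\epsilon)$ full uploads, but gives up the linear speedup in $N$.
- Randomized smoothing [9,10] keeps the speedup, but its number of full uploads grows with $d$.
- Shadowheart SGD [11] tunes minibatches and compression jointly. Its running time has a mixed computation–communication term of the same order in $\epsilon$ as the computation term.

Known lower bounds suggest that this picture is final. Linear speedup needs many rounds of interaction [12,13], and short messages waste the gradients they describe [14,15]. Fast progress thus seems to require uploads that are both frequent and long. We therefore ask: **can local updating and compression be combined so that a slow uplink does not affect the leading term of the training time, even without smoothness?**

They can, provided each gradient is reported several times: at once and crudely, then later and more precisely as part of longer sums. Our contributions are as follows.

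- We propose FedLadder and bound its running time in every dimension, for device-specific speeds and arbitrary data heterogeneity (Theorem 1). Computation costs $O(\epsilon^{-2})$, while the dimension-dependent part of communication costs $\tilde O(\epsilon^{-1})$.
- We show that no protocol, asynchronous or not, substantially improves the leading term in high dimension, even with free communication (Theorem 2).
- We show that on slow links every fixed pair $(k,\delta)$, with any local optimizer and any compressor, is slower by a factor of order $N$ (Theorem 3).

Several ingredients are borrowed:

- dyadic block sums, from private continual counting [16];
- exponentially distributed steps, from Zhang and Cutkosky [17];
- sign sketches, from one-bit compressed sensing [18];
- sampling by speed tiers, from [19].

Matching damping to noise is the fluctuation–dissipation principle. It underlies momentum-conserving thermostats [20] and stochastic-gradient Hamiltonian Monte Carlo [21]; see also [22]. To our knowledge, its use to cancel compression error at all time scales is new.

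## 2 Preliminaries and Problem Formulation

### 2.1 Federated Learning

There are $N\ge2$ devices with losses $F_i:\mathbb R^d\to\mathbb R$. We minimize
$$F=\frac1N\sum_iF_i$$
over a closed convex set $\mathcal W$ of diameter at most $D$. Let $w^*$ be a minimizer and $F^*=F(w^*)$.

We write $C,c$ for positive absolute constants, $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$, and $h$ for differential entropy in nats.

### 2.2 Computation and Communication Times

We use the cost model of [1], counted in bits. Device $i$ computes one stochastic gradient in $\alpha_i$ seconds and uploads $\delta d$ bits in $\delta\beta_i$ seconds. Downloads and other computations are free. All parties share a random seed.

Group the devices into *tiers* by the value of $\lfloor\log_2(\alpha_i/\alpha_{\min})\rfloor$. Let $H\le1+\log_2(\alpha_{\max}/\alpha_{\min})$ be the number of nonempty tiers. Tier $m$ has $n_m$ devices, and $a_m$ is its largest $\alpha_i$.

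## 3 The Multiscale Approach to Local Updating and Gradient Compression

### 3.1 Illustrative Examples of Motivation

Two losses pull the parameters in opposite directions.

The first is a maximum of many linear pieces, each visible only after the previous one is known. Devices must report constantly, so on a slow link $\delta$ must be small.

The second is a single linear function observed in Gaussian noise. A message of $\delta d$ bits keeps only an $O(\delta)$ fraction of the information in the samples behind it, so $\delta$ must be large.

A ladder serves both. Every $2^\ell$ rounds, a device can upload the sum of its last $2^\ell$ updates at a rate proportional to $2^\ell$. Each rung then takes the same total time, and there are only logarithmically many rungs.

The difficulty is that the server's momentum remains noisy. On a nonsmooth loss, the usual analysis charges for this noise at first order in every round. FedLadder makes the noise nearly Gaussian and shrinks the momentum slightly at each rung. An upload then acts like contact with a heat bath at a fixed temperature, and the total heat such a bath can deliver is limited by an entropy change.

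### 3.2 The Proposed Framework: FedLadder

**Theoretical Analysis.** We make three assumptions.

**Assumption 1** (Bounded variance). A query of device $i$ at $w\in\mathbb R^d$ returns a fresh random vector whose law depends only on $(i,w)$. Its mean is $\nabla F_i(w)$, and its mean squared deviation is at most $\sigma^2$.

**Assumption 2** (Bounded gradient). $\|\nabla F_i(w)\|\le G$ for all $i$ and $w$.

**Assumption 3** (Convexity). Each $F_i$ is convex, and $\nabla F_i$ is a measurable choice of subgradients.

We assume neither smoothness nor any further similarity between the $F_i$. Define the **key computation factor** $\Phi$ and a logarithmic factor $\Lambda$ by
$$\Phi=\sum_m a_m\,\frac{n_m^2G^2+n_m\sigma^2}{N^2},\qquad \Lambda=\log_2\Big(2N\,\frac{\alpha_{\max}}{\alpha_{\min}}\,\frac{(G+\sigma)D}{\epsilon}\Big).$$

**Theorem 1.** *Let Assumptions 1–3 hold and $0<\epsilon\le GD$. In every dimension, FedLadder returns $\hat w\in\mathcal W$ with $\mathbb EF(\hat w)-F^*\le\epsilon$ in expected time at most*
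$$C\Big(1+\frac{\Lambda^4\beta_{\max}}{d\,\alpha_{\min}}\Big)H\Phi\,\frac{D^2}{\epsilon^2}\;+\;C\Lambda^3\,\frac{\|\beta\|_2}{N}\,\frac{GD}{\epsilon}\;+\;C\Lambda^5\beta_{\max}.\tag{1}$$

The bracket is at most 2 whenever uploading $\Lambda^4$ bits takes no longer than the fastest gradient computation.

**Corollary 1.** *With identical devices, each computes $n=O\big((G^2+\sigma^2/N)D^2/\epsilon^2\big)$ gradients. Its expected number of uploaded bits is*
$$\tilde O\Big(d+\frac{d\,GD}{\sqrt N\,\epsilon}+n\Big).$$

The same epochs handle two other classes.

**Corollary 2.**

*(a) If $F$ is also $\mu$-strongly convex on $\mathcal W$ and $\epsilon\le2G^2/\mu$, then Theorem 1 holds with $D$ replaced by $\sqrt{2\epsilon/\mu}$.*

*(b) Replace Assumption 3 by differentiability. Let $\mathcal W=\mathbb R^d$, let $F(w^0)-\inf F\le\Delta$ at the initial point, and let $r>0$ and $0<\varepsilon\le G$. With probability at least $3/4$, FedLadder finds a point such that some convex combination of gradients of $F$ within distance $r$ of it has norm at most $\varepsilon$. The expected time is at most $C(1+\Delta/(r\varepsilon))$ times (1), with $\epsilon/D$ replaced by $\varepsilon$.*

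**The algorithm.** We first make two changes to the oracles.

1. Add $G\operatorname{dist}(\cdot,\mathcal W)$ to every $F_i$. Gradients are now bounded by $2G$, and projecting onto $\mathcal W$ does not increase $F$.
2. Round every answer, coordinatewise and without bias, to the lattice $(G/\sqrt d)\mathbb Z^d$. This adds at most $G^2/4$ to the variance.

Until Appendix B, $F_i$ and its oracle include these changes. Put
$$\bar a=\frac{H}{\sum_m1/a_m},\qquad q_m=\frac{\bar a}{Ha_m},\qquad\Gamma^2=\frac{5H\Phi}{\bar a}.$$
Write $q(i)$ for the value $q_m$ of the tier of device $i$.

An epoch has length $T=2^J\ge4$, step size $\eta$, and parameters
$$\lambda_j=\frac{J+j}{J+j+1},\qquad s^2=\frac{T\Gamma^2}{J^2d},\qquad b=J^2\beta_{\max}\Big(\frac1d+\frac1T\Big)+\frac{JG\|\beta\|_2}{N\Gamma\sqrt T}.$$
On rung $\ell$, the mean local updating frequency and the compression rate of device $i$ are
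$$k_{i,\ell}=2^\ell q(i),\qquad\delta_{i,\ell}=2^\ell b/\beta_i.$$
Below, each occurrence of $\zeta$ is a fresh $\mathcal N(0,I_d)$ vector.

> **Algorithm 1: one epoch of FedLadder, started at $\bar w$.**
>
> **Server.** Set $w_0=\bar w+\eta\Gamma\zeta/\sqrt d$ and $\hat p_J=s\sqrt{2J}\,\zeta$. For $j=J-1,\dots,0$, set
> $$\hat p_j=\lambda_j\hat p_{j+1}+s\sqrt{\lambda_j}\,\zeta.\tag{2}$$
> For $t=1,\dots,T-1$, with $2^\ell$ the largest power of two dividing $t$:
>
> 1. Draw $e_t\sim\mathrm{Exp}(1)$ and broadcast $w_t=w_{t-1}-\eta e_t\hat p_0$.
> 2. Select one tier according to $(q_m)$ and wait for its gradients to be computed.
> 3. Obtain $\tilde v$ from the upload procedure below.
> 4. Set $\hat p_\ell=\lambda_\ell(\hat p_{\ell+1}+\tilde v)$, then apply (2) for $j=\ell-1,\dots,0$.
>
> Return the projection onto $\mathcal W$ of a uniformly chosen one of $w_0,\dots,w_{T-1}$.
>
> **Device $i$, round $t$.** If its tier is selected, let $g_{i,t}$ be a stochastic gradient at $w_t$ divided by $q(i)$. Otherwise let $g_{i,t}=0$. Upload $v_i=\sum_{t-2^\ell<u\le t}g_{i,u}$.

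Local updates are thus accumulated along the server's trajectory. The upload procedure has four steps.

1. Let $\rho_i$ be the least of $G,2G,4G,\dots$ that is at least $\|v_i\|$. Device $i$ sends its index in unary.
2. Let $\mathcal S=\{i:\delta_{i,\ell}<1\}$. The server computes
$$V_1=\frac{\pi}{2N^2}\sum_{i\in\mathcal S}\frac{\rho_i^2}{\lceil\delta_{i,\ell}d\rceil},\qquad A=\max\{1,\lceil V_1/s^2\rceil\},\qquad V=V_1/A\le s^2,$$
and broadcasts $A$.
3. A device outside $\mathcal S$ sends $v_i$ exactly, and $\hat v_i=v_i$. A device in $\mathcal S$ sends $r_i=A\lceil\delta_{i,\ell}d\rceil$ independent signs. Each sign $\chi$ uses a fresh shared vector $\gamma\sim\mathcal N(0,I_d)$ and satisfies
$$\mathbb E[\chi\mid\gamma]=(\|v_i\|/\rho_i)\operatorname{sign}\langle\gamma,v_i\rangle.$$
The server decodes $\hat v_i=\sqrt{\pi/2}\,(\rho_i/r_i)\sum\chi\gamma$.
4. The server sets $\tilde v=\frac1N\sum_i\hat v_i+\sqrt{s^2/\lambda_\ell-V}\,\zeta$.

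FedLadder chains epochs of geometrically increasing length. Appendix A gives the schedule and the proofs.

## 4 Comparison and Optimality

### 4.1 Baselines

Table 1 considers identical devices, with $\kappa=GD/\epsilon$ and $\varsigma=\sigma^2/G^2$. It omits constants, logarithms and dimension-free bit counts.

**Table 1.** Cost per device of reaching accuracy $\epsilon$.

| Method | Stochastic gradients | Uplink bits$/d$ |
|---|---|---|
| Minibatch SGD | $\kappa^2(1+\varsigma/N)$ | $\kappa^2$ |
| Communication sliding [7] | $\kappa^2(1+\varsigma)$ | $\kappa$ |
| Randomized smoothing [9] | $d^{1/4}\kappa+\kappa^2(1+\varsigma)/N$ | $d^{1/4}\kappa$ |
| **FedLadder** | $\kappa^2(1+\varsigma/N)$ | $1+\kappa/\sqrt N$ |

Dimension-dependent methods [9,10] can be preferable when $d$ is small.

Theorem 1 is consistent with the earlier lower bounds. The bounds in [5,6] let an adversary choose the compressor. The bounds in [14,15] limit the size of every message, whereas the top rungs of the ladder are long.

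### 4.2 Optimality of the Leading Term

Say that a protocol *succeeds by time $t^*$* if, on every instance satisfying Assumptions 1–3, the server by then outputs $\hat w\in\mathcal W$ with $F(\hat w)-F^*\le\epsilon$ with probability at least $3/4$. In this section $\mathcal W$ is a ball of diameter $D$. "Large $d$" means that $d$ exceeds a threshold depending on the other problem parameters but not on the protocol.

**Theorem 2.** *Let $\epsilon\le GD/(40N)$ and let $d$ be large. Every protocol that succeeds by time $t^*$ has*
$$t^*\ge c\,\frac{\Phi D^2}{H\epsilon^2},$$
*even if communication is free.*

By Markov's inequality, FedLadder run to accuracy $\epsilon/8$ succeeds within eight times its expected time. For small $\epsilon$ and large $d$, the minimax time therefore lies between $c\Phi D^2/(H\epsilon^2)$ and $CH\Phi D^2/\epsilon^2$. Neither bound involves the uplink. They agree up to a constant whenever the number of tiers is bounded.

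### 4.3 The Necessity of Several Scales

A *$(k,\delta)$-protocol* consists of jobs launched by the server. In a job, a device:

1. downloads the server's state;
2. makes $k$ consecutive queries at adaptively chosen points;
3. uploads $\delta d$ bits computed in any way from what it saw;
4. forgets everything.

The server is unrestricted, and an upload becomes visible to it when complete. On identical devices, FedLuck and FedAvg with top-$k$ are of this form.

**Theorem 3.** *Let all devices have times $\alpha,\beta$, let $\epsilon\le GD/40$, and let $d$ be large. For every $k$ and $\delta$, a $(k,\delta)$-protocol that succeeds by time $t^*$ has*
$$t^*\ge c\,\frac{D^2}{\epsilon^2}\min\Big\{\alpha\sigma^2,\;G\sigma\sqrt{\frac{\alpha\beta}{N\ln N}}\Big\}.$$
*If every upload has at least $d$ bits, then even devices with memory need*
$$t^*\ge c\,\frac{D^2}{\epsilon^2}\min\Big\{\alpha\sigma^2,\frac{\beta G^2}{\ln N}\Big\}.$$
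*Both bounds hold even when all devices have the same loss.*

For example, take $\sigma^2=NG^2$ and $\beta=\alpha N^2\ln N$. Every $(k,\delta)$-protocol needs time $\Omega(N\alpha G^2D^2/\epsilon^2)$, which is the order of one device training alone. For small $\epsilon$ and large $d$, FedLadder needs only $O(\alpha G^2D^2/\epsilon^2)$.

## 5 Conclusion

For nonsmooth losses, local updating and compression should be combined across scales. A single pair can forfeit the linear speedup. A ladder with $\delta$ proportional to $k$ keeps it and moves the uplink to a lower-order term.

We have not proved that the $\epsilon^{-1}$ term of (1) is optimal among all encoders. It has the order of the lower bounds known for rounds and for proximal queries [23,24], but those do not count bits. FedLadder also waits at each upload, needs the problem parameters, and has large constants. We make no empirical claim.

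## Appendix A. Proofs of the Upper Bounds

Let $g_t=\frac1N\sum_ig_{i,t}$. Given the past and $w_t$, it has mean $\nabla F(w_t)$. The answers of tier $m$ sum to a vector with second moment at most $5n_m^2G^2+n_m\sigma^2$. Hence
$$\mathbb E\|g_t\|^2\le\sum_m\frac{5(n_m^2G^2+n_m\sigma^2)}{N^2q_m}=\Gamma^2.$$
Cauchy–Schwarz gives $\Gamma\ge2G$. The expected computation time of a round is $\sum_mq_ma_m=\bar a$. Exactly $T/2^{\ell+1}$ rounds of an epoch use rung $\ell$.

We use the entropy power inequality in Lieb's form [25]. If $Y_k$ are independent random vectors with densities and finite second moments, and $\theta_k\ge0$ sum to one, then
$$h\Big(\sum_k\sqrt{\theta_k}\,Y_k\Big)\ge\sum_k\theta_kh(Y_k).\tag{3}$$

### A.1 Uploads

**Lemma 1.** *Consider a round $t$ on rung $\ell$. Let $\mathcal F$ be the history up to the broadcast of $A$.*

*(a) We have $\tilde v=\sum_{t-2^\ell<u\le t}g_u+sz/\sqrt{\lambda_\ell}$, where*
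$$\mathbb E\|z\|^2\le d,\qquad h(z\mid\mathcal F)\ge\tfrac d2\ln(2\pi e)-\mathbb EV/s^2.$$

*(b) $\mathbb EV\le C2^\ell\Gamma^2/J^2$.*

*(c) The expected upload time is at most $C2^\ell b\log_2(NT\Gamma/G)$.*

*Proof.* (a) Condition on $\mathcal F$. A vector $\chi\gamma$ has mean $\sqrt{2/\pi}\,v_i/\rho_i$ and second moment $d$. Its density is at most $2\varphi$, where $\varphi$ is the standard Gaussian density. Therefore
$$h(\chi\gamma)\ge-\ln2-\mathbb E\ln\varphi(\chi\gamma)=\tfrac d2\ln(2\pi e)-\ln2.$$

By construction $z=\sum_k\sqrt{\theta_k}Y_k$ with independent terms and $\sum_k\theta_k=1$. One $Y_k$ is the server's $\zeta$. The others are the centered vectors $\chi\gamma$, and their weights sum to $\lambda_\ell V/s^2$. All terms are centered with second moment at most $d$, so $\mathbb E\|z\|^2\le d$. The entropy bound follows from (3).

(b) Put $\sigma_i^2=(G^2+\sigma^2)/q(i)$, so that $N^{-2}\sum_i\sigma_i^2\le\Gamma^2$. Split $v_i$ into a sum of true gradients and a martingale. Since $\rho_i^2\le G^2+4\|v_i\|^2$,
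$$\mathbb E\rho_i^2\le C(4^\ell G^2+2^\ell\sigma_i^2).\tag{4}$$
In particular, $N^{-2}\sum_i\mathbb E\rho_i^2\le C4^\ell\Gamma^2$. The choice of $b$ gives $\delta_{i,\ell}d\ge2^\ell J^2$. Together with $V\le V_1$, this proves (b).

(c) For $i\in\mathcal S$ we have $2^\ell<\beta_i/b$. By (4) and the choice of $b$,
$$\mathbb EV_1\le\frac{C}{N^2d}\sum_{i\in\mathcal S}\frac{\beta_i}{b}(2^\ell G^2+\sigma_i^2)\le\frac Cd\Big(\frac{G^2\|\beta\|_2^2}{N^2b^2}+\frac{\beta_{\max}\Gamma^2}{b}\Big)\le Cs^2.$$
So $\mathbb EA\le C$. The signs take at most $2A\cdot2^\ell b$ seconds.

For $i\notin\mathcal S$, the vector $q(i)v_i$ is a lattice point of norm at most $\rho_i$. Comparing volumes shows that there are at most $(7\rho_i/G)^d$ such points, and here $\beta_i\le2^\ell b$. The exact uploads and the unary headers therefore take at most $C2^\ell b\max_i\log_2(2\rho_i/G)$ seconds. Jensen's inequality and (4) bound the expected maximum by $C\log_2(NT\Gamma/G)$. ∎

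### A.2 The Energy Inequality

Define the *exact momentum* $p_j$ as $\hat p_j$ plus all $g_u$ from the rounds after $\hat p_j$ was last written. The server need not know it. At the end of every round, $p_0=\hat p_0$.

In a round $t$ on rung $\ell$, the register $\hat p_{\ell+1}$ was last written in round $t-2^\ell$. By Lemma 1(a), the round therefore consists of three operations.

- **Move:** $w\leftarrow w-\eta e_tp_0$.
- **Kick:** $p_j\leftarrow p_j+g_t$ for all $j$.
- **Refresh:** $p_j\leftarrow\lambda_jp_{j+1}+s\sqrt{\lambda_j}\,z_j'$ for $j=\ell,\dots,0$. Here $z'_\ell$ is the vector $z$ of Lemma 1, and the other $z_j'$ are fresh standard Gaussians.

Put $\tau=Js^2$, so that $\tau Jd=T\Gamma^2$. Put $z_j=(p_j-\lambda_jp_{j+1})/(s\sqrt{\lambda_j})$. Define the kinetic energy
$$K=\frac12\|p_0\|^2+\frac J2\sum_{j<J}\|p_{j+1}-p_j\|^2=\frac14\|p_J\|^2+\frac\tau2\sum_{j<J}\|z_j\|^2.\tag{5}$$
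The second form follows by summing, with $M_j=1+j/J$, the identities
$$\frac{\|p_j\|^2}{2M_j}+\frac J2\|p_{j+1}-p_j\|^2=\frac{\|p_{j+1}\|^2}{2M_{j+1}}+\frac{J}{2\lambda_j}\|p_j-\lambda_jp_{j+1}\|^2.$$
Let $K_t$ and $P_t$ be the values of $K$ and $p_J$ after round $t$. Then $P_t-P_{t-1}=g_t$.

**Lemma 2.** *There is an absolute constant $C_0$ such that, for fixed $\bar w$ and $0\le t<T$,*
$$\mathbb E\Big[F(w_t)+\frac\eta2K_t\Big]\le F(\bar w)+C_0\eta T\Gamma^2.$$
*This also holds if Assumption 3 is replaced by differentiability.*

*Proof.* Let $X=(w,p_J,z_0,\dots,z_{J-1})$, which is a fixed invertible linear image of $(w,p_0,\dots,p_J)$. We track the free energy
$$\mathcal G=\mathbb E[F(w)/\eta+K]-\tau h(X).$$
All second moments are finite. The initial entropy is finite, and the bounds below keep it finite.

*Step 1: move and kick.* The function $\phi(u)=F(w_{t-1}-\eta up_0)$ is Lipschitz, so
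$$\mathbb E\phi(e_t)-\phi(0)=\int_0^\infty e^{-u}\phi'(u)\,du=\mathbb E\phi'(e_t).$$
For almost every $u$, $\phi'(u)=-\eta\langle\nabla F(w_{t-1}-\eta up_0),p_0\rangle$. In the convex case this holds for any choice of subgradient. Thus $\mathbb EF/\eta$ changes by $-\mathbb E\langle\nabla F(w_t),p_0\rangle$.

By the first form in (5), the kick changes $K$ by $\langle g_t,p_0\rangle+\frac12\|g_t\|^2$. The inner products cancel in expectation, so the mean energy rises by at most $\Gamma^2/2$.

By Assumption 1, $g_t=\psi(w_t,U)$ for a measurable $\psi$, where $U$ is independent of $e_t$ and of the previous state. For fixed $(e_t,U)$, the move and the kick are shears, so they preserve Lebesgue measure and entropy. Conditioning cannot increase entropy, so $h(X)$ does not decrease. Hence $\mathcal G$ rises by at most $\Gamma^2/2$.

*Step 2: refresh.* This replaces $Z=(z_0,\dots,z_\ell)$ by $Z'=(z'_0,\dots,z'_\ell)$ and fixes the remaining coordinates $Y$ of $X$. By the second form in (5) and the chain rule, $\mathcal G$ changes by
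$$\tau\big[\tfrac12\mathbb E\|Z'\|^2-h(Z'\mid Y)\big]-\tau\big[\tfrac12\mathbb E\|Z\|^2-h(Z\mid Y)\big].$$

Gibbs' inequality shows that the second bracket is at least $-\frac{(\ell+1)d}2\ln2\pi$. Since $Y$ is $\mathcal F$-measurable, $h(Z'\mid Y)\ge h(Z'\mid\mathcal F)$. Lemma 1(a) then bounds the first bracket by $-\frac{(\ell+1)d}2\ln2\pi+\mathbb EV/s^2$. So $\mathcal G$ rises by at most $J\,\mathbb EV$.

Summing both steps over the rounds and using Lemma 1(b),
$$\mathcal G_t-\mathcal G_0\le\frac{T\Gamma^2}2+J\sum_{\ell<J}\frac T{2^{\ell+1}}\cdot\frac{C2^\ell\Gamma^2}{J^2}\le CT\Gamma^2.\tag{6}$$

*Step 3: the entropy gain is small.* Initially $(p_J,z)$ is independent of $w_0$ and has density $e^{-K/\tau}/\mathcal Z_\tau$. Its entropy is therefore $\mathbb EK_0/\tau+\ln\mathcal Z_\tau$. At time $t$, Gibbs' inequality bounds its entropy by $\mathbb EK_t/(2\tau)+\ln\mathcal Z_{2\tau}$. Moreover,
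$$\ln(\mathcal Z_{2\tau}/\mathcal Z_\tau)=\tfrac{(J+1)d}2\ln2\le Jd.$$

For $w_t$ a crude bound suffices. Let $m_j=\max_t\|p_j\|_{L^2}$, taken over ends of rounds. Then
$$m_J\le s\sqrt{2Jd}+T\Gamma,\qquad m_j\le m_{j+1}+s\sqrt d+2^j\Gamma.$$
These give $m_0\le3T\Gamma$, and hence $\|w_t-\bar w\|_{L^2}\le5\eta\Gamma T^2$. The Gaussian maximizes entropy for a given second moment, so
$$h(w_t)-h(w_0)\le d\ln(5T^2)\le3Jd.$$

Subadditivity of entropy now yields
$$\tau\big(h(X_t)-h(X_0)\big)\le\tfrac12\mathbb EK_t-\mathbb EK_0+4T\Gamma^2.$$
Insert this into (6), and use $\mathbb EF(w_0)\le F(\bar w)+2G\eta\Gamma\le F(\bar w)+\eta\Gamma^2$. ∎

### A.3 Convergence

Write $f=F-F^*$. Because of the distance penalty, $f\ge0$ on all of $\mathbb R^d$.

**Lemma 3.** *Let $\bar w$ be random with $\|\bar w-w^*\|_{L^2}\le R$, and let $\eta=R/(\Gamma T^{3/2})$. The output $w^+$ of the epoch satisfies*
$$\mathbb Ef(w^+)\le(1-c_0)\,\mathbb Ef(\bar w)+C_1R\Gamma/\sqrt T,$$
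*where $c_0=1/1028$ and $C_1=C_0+1$.*

*Proof.* Put
$$\nu=\frac{R\Gamma}{\sqrt T}=\eta T\Gamma^2=\frac{R^2}{\eta T^2},\qquad\mathcal E=\mathbb Ef(\bar w)+C_0\nu.$$
Let $\bar f$ and $\bar K$ be the averages of $\mathbb Ef(w_t)$ and $\mathbb EK_t$ over $0\le t<T$. Lemma 2 gives
$$\mathbb Ef(w_0)\le\mathcal E,\qquad\eta\,\mathbb EK_t\le2\mathcal E,\qquad\eta\bar K\le2(\mathcal E-\bar f).$$

By (5), $\|p_J\|^2\le4K$ and $\|p_0\|^2\le2K$. Using also $\mathbb Ee_t^2=2$, we get
$$\|P_t-P_u\|_{L^2}\le4\sqrt{2\mathcal E/\eta},\qquad\sum_{t=1}^{T-1}\|w_t-w_{t-1}\|_{L^2}\le2\eta T\sqrt{\bar K}.\tag{7}$$

Convexity gives $\mathbb Ef(w_t)\le\mathbb E\langle g_t,w_t-w^*\rangle$ for $t\ge1$. Summation by parts gives
$$\sum_{t=1}^{T-1}\langle g_t,w_t-w^*\rangle=\langle P_{T-1}-P_0,\,w_0-w^*\rangle+\sum_{t=1}^{T-1}\langle P_{T-1}-P_{t-1},\,w_t-w_{t-1}\rangle.$$
Apply Cauchy–Schwarz with (7) and $\|w_0-w^*\|_{L^2}\le2R$. Since $T\ge4$,
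$$\bar f\le\frac{\mathcal E}T+8\sqrt{2\mathcal E\nu}+16\sqrt{\mathcal E(\mathcal E-\bar f)}\le\frac34\mathcal E+128\nu+256(\mathcal E-\bar f).$$
Thus $\bar f\le(1-c_0)\mathcal E+\nu$. Finally, $\mathbb Ef(w^+)\le\bar f$. ∎

**Proof of Theorem 1.** Start at any point of $\mathcal W$, and let $\epsilon_n=(1-c_0/2)^nGD$. Epoch $n=0,1,\dots$ uses $R=D$ and the least power of two
$$T_n\ge\big(2C_1R\Gamma/(c_0\epsilon_n)\big)^2.$$
By Lemma 3 and induction, the expected error at the start of epoch $n$ is at most $\epsilon_n$. Stop when $\epsilon_n\le\epsilon$.

There are at most $C\Lambda$ epochs, and each has $J\le\log_2(NT_n\Gamma/G)\le C\Lambda$. Summing geometric series,
$$\sum_nT_n\le\frac{CD^2\Gamma^2}{\epsilon^2},\qquad\sum_n\sqrt{T_n}\le\frac{CD\Gamma}\epsilon.$$

By Lemma 1(c), an epoch takes expected time at most
$$T\bar a+C\Lambda JTb\le T\bar a+C\Lambda^4\beta_{\max}\Big(\frac Td+1\Big)+C\Lambda^3\frac{G\|\beta\|_2\sqrt T}{N\Gamma}.\tag{8}$$
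Sum over the epochs, using $\Gamma^2\bar a=5H\Phi$ and $\bar a\ge\alpha_{\min}$. This gives (1). ∎

**Proof of Corollary 1.** Here $H=1$ and $\Gamma^2=5(G^2+\sigma^2/N)$, and each round uses one gradient per device. Multiply the upload terms of (8) by $d/\beta$ and sum over the epochs. ∎

**Proof of Corollary 2.** (a) On $\mathcal W$ we have $\frac\mu2\|w-w^*\|^2\le f(w)\le G\|w-w^*\|$, so $f\le2G^2/\mu$. Repeat the proof of Theorem 1 with $\epsilon_0=2G^2/\mu$, taking $R=\sqrt{2\epsilon_n/\mu}$ in epoch $n$.

(b) Run $\max\{1,\lceil\Delta/(\eta T\Gamma^2)\rceil\}$ epochs with the same $T$ and $\eta$. Output the starting point $\bar w$ of a uniformly random epoch. Summing Lemma 2 over the epochs gives $\bar K\le CT\Gamma^2$ for that epoch. The second bound in (7) does not use convexity, so
$$\mathbb E\max_t\|w_t-\bar w\|\le C\eta\Gamma T^{3/2}.$$

Next,
$$\sum_{u=1}^{T-1}\Big(1-\frac uT\Big)g_u=\frac1T\sum_{t<T}(P_t-P_0)$$
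has $L^2$ norm at most $C\Gamma\sqrt T$. Replacing each $g_u$ by $\nabla F(w_u)$ changes it by a martingale of $L^2$ norm at most $\Gamma\sqrt T$. The weights sum to $(T-1)/2$. Hence a convex combination of the $\nabla F(w_u)$ has $L^2$ norm at most $C\Gamma/\sqrt T$.

Take $T\asymp\Gamma^2/\varepsilon^2$ with a large constant, and $\eta=cr/(\Gamma T^{3/2})$ with a small one. Markov's inequality gives the success probability. Since $\eta T\Gamma^2\asymp r\varepsilon$, the time bound follows from (8). ∎

## Appendix B. Proofs of the Lower Bounds

The two constructions adapt standard arguments: [12,13] for the first and [14,26] for the second.

Fix a set $S$ of $n$ devices, each with $\alpha_i\ge a$, and suppose that $\epsilon\le nGD/(40N)$. The devices in $S$ hold a common loss $\tilde F$. The others hold zero, with exact oracles. Let $\mathcal W$ be the centered ball of radius $r=D/2$. We condition on the protocol's random seed where convenient.

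**Lemma 4.** *For large $d$, success by time $t^*$ requires*
$$t^*\ge c\,a\,\frac{n^2G^2D^2}{N^2\epsilon^2}.$$
*If $n=N$, the devices are identical, and every upload has at least $\delta d$ bits, it also requires*
$$t^*\ge c\,\frac{D^2}{\epsilon^2}\min\Big\{\alpha\sigma^2,\frac{\delta\beta G^2}{\ln N}\Big\}.$$

*Proof.* Let $M=\lfloor(nGD/(7N\epsilon))^2\rfloor$ and $\omega=r/(4M^{3/2})$. Let $u_1,\dots,u_M$ be independent uniform unit vectors on disjoint blocks of $\lfloor d/M\rfloor$ coordinates. Define
$$\tilde F(w)=G\max\Big\{\|w\|-2r,\ \tfrac12\max_{j\le M}\big(\langle u_j,w\rangle-j\omega\big)\Big\},$$
with subgradients taken from the first maximal piece.

The point $-r\sum_ju_j/\sqrt M$ has value at most $-Gr/(2\sqrt M)$. If $|\langle u_M,\hat w\rangle|\le\omega/3$, then $\tilde F(\hat w)\ge-Gr/(6\sqrt M)$, and hence $F(\hat w)-F^*>\epsilon$.

A query is *live* with probability $p$, independently of everything else. A live query returns $\nabla\tilde F(w)/p$, and any other returns zero. Assumption 1 holds for $p=1$ and for $p=G^2/(G^2+\sigma^2)$.

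*Levels.* Cut time into windows of length $W$. For the first claim take $W=a$ and $p=1$. For the second take $W=\max\{\alpha,\delta\beta\}$ and $p=G^2/(G^2+\sigma^2)$. In both cases, the answer to a query issued in a window cannot influence another party before that window ends.

Each device of $S$ issues at most $k=\lceil W/a\rceil$ queries per window, where $a=\alpha$ in the second case. Draw its $k$ coins in advance. Let $L_0=0$, and let $L_m-L_{m-1}$ be the largest number of live coins of any device in window $m$. Give a query in window $m$ the level $L_{m-1}+1$, plus the number of earlier live coins of its device in that window. Levels depend only on the coins.

*Truncation.* Consider the run in which a query of level $j$ is answered using only the norm piece and the linear pieces of index at most $j$. By induction, given the coins:

- a query of level $j$ depends only on $u_1,\dots,u_{j-1}$;
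- the output depends only on the $u_j$ with $j\le L_{m^*}$, where $m^*=\lfloor t^*/W\rfloor$.

At most $2Nt^*/a$ queries matter, and we may assume that $t^*$ is below the claimed bound. Apply Chebyshev's inequality and a union bound. With probability $1-o(1)$ as $d\to\infty$, every level-$j$ query $w$ with $\|w\|\le4r$ has $|\langle u_{j'},w\rangle|\le\omega/3$ for all $j'\ge j$.

On this event no piece of index above $j$ is maximal at such a query. When $\|w\|>4r$, only the norm piece is maximal. So the truncated run equals the true run. The same estimate applied to the output shows that, up to probability $o(1)$, the protocol fails whenever $L_{m^*}<M$.

*Counting.* In the first case $L_{m^*}=m^*$, so $t^*\ge Ma$.

In the second case, the maximum of $N$ binomial $(k,p)$ variables has mean at most $\ln N+k\ln(1+(e-1)p)\le\ln N+2kp$. Thus
$$\mathbb EL_{m^*}\le t^*\Big(\frac{\ln N}{\delta\beta}+\frac{4p}\alpha\Big).$$
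By Markov's inequality, success forces this to be at least $M/2$. This gives the second claim. ∎

**Lemma 5.** *For large $d$, success by time $t^*$ requires*
$$t^*\ge c\,a\,\frac{n\sigma^2D^2}{N^2\epsilon^2}.$$
*For a $(k,\delta)$-protocol on identical devices, it also requires $t^*\ge c\,\alpha\sigma^2D^2/(N\delta\epsilon^2)$.*

*Proof.* We may assume $\sigma>0$. Let $\nu=20N\epsilon/(nD)\le G/2$. Draw $\theta\sim\mathcal N(0,\nu^2I/d)$, and let $\tilde F(w)=-\langle\theta,w\rangle$. The negated answers are independent samples $X_j\sim\mathcal N(\theta,\sigma^2I/d)$, whatever the query points. At most $Q=nt^*/a$ of them are available.

As $d\to\infty$, $\|\theta\|\to\nu$ in $L^2$, so the instance is admissible with probability $1-o(1)$. Success means $\langle\theta,\hat w\rangle\ge r\|\theta\|-r\nu/10$, and always $\langle\theta,\hat w\rangle\ge-r\|\theta\|$. A successful protocol therefore has
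$$\mathbb E\langle\theta,\hat w\rangle\ge0.4\,r\nu.\tag{9}$$

Let $\mathsf S=(d/\sigma^2)\sum_j(X_j-\theta)$ be the score, and let $\Pi$ be everything the server sees. Gaussian integration by parts in $\theta$ gives
$$\mathbb E\langle\theta,\hat w\rangle=\frac{\nu^2}d\,\mathbb E\langle\mathsf S,\hat w\rangle\le\frac{r\nu^2}d\,\big\|\mathbb E[\mathsf S\mid\theta,\Pi]\big\|_{L^2}.\tag{10}$$
The last norm is at most $\|\mathsf S\|_{L^2}\le d\sqrt Q/\sigma$. Comparing with (9) gives $Q\ge0.16\,\sigma^2/\nu^2$, which is the first claim.

For the second claim take $n=N$ and order the jobs by launch time. Add empty jobs so that their number is fixed. Message $\Pi_j$ is a function of the earlier messages and of $k$ fresh samples. The score of those samples is $\sqrt{kd}\,Z_j/\sigma$ with $Z_j$ standard Gaussian. Moreover,
$$\mathbb E[Z_j\mid\theta,\Pi]=\mathbb E[Z_j\mid\theta,\Pi_{\le j}],$$
and these vectors are martingale differences.

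For a standard Gaussian $Z$ and any event $E$, the Gaussian moment generating function gives $\|\mathbb E[Z\mid E]\|^2\le2\ln(1/\Pr E)$. A message has at most $2^{\delta d}$ values, so each martingale difference has second moment at most $2\delta d\ln2$. There are at most $Q/k$ jobs. The norm in (10) is therefore at most $d\sqrt{2\delta Q}/\sigma$, and (9) gives the claim. ∎

**Proof of Theorem 2.** Let $S$ be the tier that contributes most to $\Phi$. Its contribution is at least $\Phi/H$. Apply the first claims of Lemmas 4 and 5 with $a=a_m/2$, and average the two bounds. ∎

**Proof of Theorem 3.** Take $n=N$. If the minimum in the second claim of Lemma 4 is $\alpha\sigma^2$, the first bound follows directly. Otherwise take the geometric mean of that claim and the second claim of Lemma 5, in which $\delta$ cancels. The bound for uploads of at least $d$ bits is Lemma 4 with $\delta=1$, whose proof allows devices to have memory. ∎
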